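# The Cost of Finding a Winning Permutation in Linear Mode Connectivity of Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Entezari et al. searched for barrier-free permutations by simulated annealing, and could not tell whether its failures were due to the search or to the networks. We determine how long this search takes for two networks with one hidden layer of width $h$, bounded weights in the mean-field normalization, and a smooth convex loss. If a fraction $K^{-h}$ of all permutations attains a given barrier, annealing comes within $\epsilon$ of it in $hK^{O(1/\epsilon)}$ steps. In the worst case, every temperature schedule needs $hK^{\Omega(1/\epsilon)}$ steps. Annealing therefore approximates the best barrier in polynomial time in any input dimension, and in $O(h)$ steps in fixed dimension. With three networks the problem is NP-hard. With two hidden layers, independent solutions can behave exactly like permuted copies for exponentially many steps although no permutation connects them.

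## 1 Introduction

The straight line between two independently trained networks usually crosses a region of high loss. Entezari et al. (2022) conjectured that for wide networks this barrier disappears once the hidden units are suitably reordered. They called such a reordering a *winning permutation*. The conjecture now underlies many methods for model merging.

To test it, they ran simulated annealing (SA) over permutations, treating the problem as a relative of the travelling salesman problem. The search helped for two shallow networks, and did little for five networks or for deep ones. As they pointed out, a failure may mean either that the search is weak or that there is nothing to find. They therefore compared the set $\mathcal S$ of independent solutions with the set $\mathcal S'$ of permuted copies of one solution, for which a winning permutation certainly exists. The two sets behaved alike, and this was their main evidence.

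In this paper we ask how long annealing must run before its failure says something about the networks. For two shallow networks, the answer depends on the number of good permutations. If random guessing needs $K^h$ trials, annealing needs only $h$ times a power of $K$.

**Contributions.** We prove the following.

- SA reaches any barrier level attained by a fraction $K^{-h}$ of permutations, up to $\epsilon$, in $hK^{O(1/\epsilon)}$ steps. Nothing is assumed about how the networks were trained (Section 3.2).
- This is sharp up to the constant in the exponent, even if temperatures are chosen adaptively (Section 3.3).
- A search that uses gradients runs in time polynomial in $1/\epsilon$ and certifies its answer. It can prove that a given pair has no winning permutation (Section 4.1).
- For three networks, both objectives used by Entezari et al. are NP-hard to approximate (Section 4.2).
- With a second hidden layer, or with classification error as the objective, agreement of $\mathcal S$ and $\mathcal S'$ after an exponentially long search does not imply connectivity (Section 4.3).

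**Further related work.** Ferbach et al. (2024) prove that winning permutations exist for wide mean-field and random networks, and Zhan et al. (2025) do so in a teacher–student model. Both match similar units. Practical methods match weights or activations (Singh and Jaggi, 2020; Ainsworth et al., 2023), or descend a relaxation of the interpolated loss (Ainsworth et al., 2023; Guerrero Peña et al., 2023). Ainsworth et al. also show that weight matching is NP-hard for deep networks. Sharma et al. (2024) distinguish pairwise from simultaneous connectivity. We know of no earlier guarantee that compares the barrier found by a search with the least possible barrier for an arbitrary pair.

The closest results on annealing are those of Sasaki and Hajek (1988) and Jerrum and Sinclair (1989), who show that it finds matchings of nearly maximum cardinality in polynomial time. We borrow their use of short improving paths and canonical paths. Our objective is a nonlinear function of a perfect matching, and our bound depends sharply on the density of good solutions. Doerr et al. (2022) prove an approximation scheme for spanning trees, and Chen et al. (2023) give lower bounds against adaptive schedules for independent sets. Sadr and Gorji (2024) study swap dynamics for optimal transport and obtain rates in dimension one.

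## 2 Loss Barriers over Permutations

We first define the objective, and then state the one property of it that our upper bounds use.

### 2.1 Definitions

Let $\sigma$ be the ReLU and
$$f_\theta(x)=\frac1h\sum_{i=1}^h v_i\,\sigma(u_i^\top x),\qquad u_i\in\mathbb R^d,\quad v_i\in\mathbb R^q .$$
A second network $\theta'$ has units $(v'_j,u'_j)$. The data distribution is arbitrary, and $\|\cdot\|$ is its $L^2$ norm. Suppose every unit of either network satisfies $|v|\le V$ and $\|u^\top x\|\le U$, and put $R=UV$.

The loss is $\mathcal L(f)=\mathbb E\,\ell(f(x),y)$, where $\ell(\cdot,y)$ is convex with $1$-Lipschitz gradient. Let $G$ bound $\|\nabla\mathcal L(f)\|$ on the ball $\|f\|\le R$, and put $M=2GR$. One can take $G=\sqrt2$ for cross-entropy and $G=R+\|y\|$ for the square loss $\frac12|z-y|^2$.

We think of $R$ and $G$ as independent of $h$. This holds, for example, for mean-field SGD (Mei et al., 2018) with cross-entropy, bounded initialization, bounded inputs and bounded training time.

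A permutation $\pi$ pairs unit $i$ of $\theta$ with unit $\pi(i)$ of $\theta'$. The interpolated network is
$$f^\alpha_\pi=\frac1h\sum_i\phi^\alpha_{i,\pi(i)},\qquad 
\phi^\alpha_{ij}(x)=\big(\alpha v_i+(1-\alpha)v'_j\big)\,\sigma\big((\alpha u_i+(1-\alpha)u'_j)^\top x\big).$$
The barrier is $B(\pi)=\sup_{\alpha\in[0,1]}B_\alpha(\pi)$, where
$$B_\alpha(\pi)=\mathcal L(f^\alpha_\pi)-\alpha\mathcal L(f_\theta)-(1-\alpha)\mathcal L(f_{\theta'}).$$

Entezari et al. use the midpoint $\alpha=1/2$ in their search. To control the whole segment, fix $0<\epsilon\le M$ and let $A$ be the uniform grid on $[0,1]$ with $\lceil 3M/\epsilon\rceil$ intervals. Define
$$\tilde B=\frac1\lambda\log\Big(\frac1{|A|}\sum_{\alpha\in A}e^{\lambda B_\alpha}\Big),\qquad \lambda=\frac{2\log|A|}{\epsilon}.$$
The *energy* $E$ is either $B_{1/2}$ or $\tilde B$. Put $\Lambda=\max\{M,\,2R^2(1+\lambda G^2)\}$, with $\lambda=0$ when $E=B_{1/2}$. The upper bounds assume
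$$h\ge 441\,M\Lambda/\epsilon^2. \tag{1}$$
This condition involves neither the dimension nor the sample size.

### 2.2 Convexity of the barrier

A shallow network is linear in the empirical distribution of its units, as in mean-field theory. Applied to pairs of units, this makes the barrier a convex function of the permutation matrix.

Write $\pi\tau$ for $i\mapsto\pi(\tau(i))$, and $|\tau|$ for the number of points moved by $\tau$.

**Lemma 2.1.** *We have $B-\epsilon\le\tilde B\le B$. For every $\pi$ there is a matrix $g=g^\pi\in[-1,1]^{h\times h}$ with zero diagonal such that, writing $g(\tau)=\sum_i g_{i,\tau(i)}$, every permutation $\tau$ satisfies*
$$-\frac Mh\,g(\tau)\ \le\ E(\pi\tau)-E(\pi)\ \le\ -\frac Mh\,g(\tau)+\Lambda\frac{|\tau|^2}{h^2}. \tag{2}$$

We call $g(\tau)$ the *gain* of $\tau$. Appendix A gives the proof and a formula for $g$. Convexity does not rule out local minima under swaps, and Section 3.3 shows that greedy search can fail.

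## 3 Role of Annealing in Removing Barriers

### 3.1 The search algorithm

SA starts from a uniformly random $\pi$. At step $s$ it draws $i$ and $j$ independently and uniformly, and proposes $\pi'=\pi\,(i\ j)$. It accepts with probability
$$\min\{1,\ e^{-(E(\pi')-E(\pi))/T_s}\}.$$
It returns the best permutation visited. These are the moves and the acceptance rule in the implementation of Entezari et al. Their energy is measured in classification error, which we treat in Section 4.3.

### 3.2 Main result

**Theorem 3.1.** *Assume (1). Let $K\ge2$, and suppose at least a fraction $K^{-h}$ of all permutations have $E\le b$. Put*
$$k=\lceil 20M/\epsilon\rceil,\qquad T_*=\frac{M}{8hk\log K}.$$
*Suppose the temperatures are non-increasing and at least $hK^{56k}$ of them lie in $[T_*/2,T_*]$. Then, with probability at least $1-e^{-h}$, SA visits a permutation with $E\le b+\epsilon$.*

Geometric cooling from $T_{\max}\ge T_*$ to $T_{\min}\le T_*/2$ meets the hypothesis at the cost of a factor $O(\log(T_{\max}/T_{\min}))$. So $K$ need not be known precisely.

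The proof is in Appendix B. Seen from a bad permutation, each good one can be cut into short cycles that keep a fixed share of its gain. Since good permutations are numerous, short improving cycles must be numerous too. Their total weight gives an escape rate from the bad set that is independent of $h$ for fixed $K$. The chain does not have to mix.

**Corollary 3.2.** *Assume (1) and take $K=\min\{h,(5M/\epsilon)^{d+q}\}$. For every pair of networks, the schedule of Theorem 3.1 returns $\pi$ with $E(\pi)\le\min E+2\epsilon$, with probability at least $1-e^{-h}$. If $E=\tilde B$, then $B(\pi)\le\min B+3\epsilon$.*

Thus SA is an additive polynomial-time approximation scheme for the least barrier. For fixed dimensions and accuracy it needs $O(h)$ evaluations, far fewer than the number of possible swaps.

### 3.3 A matching lower bound

**Theorem 3.3.** *Let $\epsilon\le1/1200$, let $K\ge72^2$ be a multiple of $3$, and let $h\ge\epsilon^{-2}$ be a multiple of $K$. There are two networks and a data distribution, with $\ell(z,y)=1-yz$ and $R=G=1$, such that:*

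1. *$B=B_{1/2}$, and at least a fraction $K^{-h}$ of permutations have $B=0$.*
2. *With probability at least $1-e^{-h/20}$, SA on $B_{1/2}$ keeps $B>\epsilon$ for its first $hK^{1/(2400\epsilon)}$ steps. This holds for any temperatures in $[0,\infty]$, each of which may depend on all earlier steps.*

The worst-case running time is therefore $hK^{\Theta(1/\epsilon)}$. In the example, a slightly worse pairing can be realized in many more ways than the best one. High temperatures favour it, and low temperatures make it slow to leave. The proof is in Appendix C.

## 4 Interpreting a Failed Search

For two shallow networks, Corollary 3.2 makes a long unsuccessful run evidence against connectivity. We now strengthen this to a certificate, and then show where the conclusion stops.

### 4.1 A faster search with a certificate

By (2), every $\pi$ gives a lower bound on all $h!$ energies:
$$\min E\ \ge\ E(\pi)-\Gamma(\pi),\qquad \Gamma(\pi)=\frac Mh\max_\tau g^\pi(\tau).$$
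Computing $\Gamma(\pi)$ is one linear assignment problem. The bound is valid at every width and weight scale. Since $E\le B$, a positive right-hand side proves that no permutation removes the barrier.

**Theorem 4.1.** *Assume (1). A deterministic algorithm finds $\pi$ with $\Gamma(\pi)\le\epsilon$ after computing at most $1+64M\Lambda/\epsilon^2$ gain matrices and solving one linear assignment problem for each.*

The algorithm, in Appendix D, is a method of Frank and Wolfe (1956) type that stays on permutations. It cuts cycles, as in the rounding of Arora et al. (2002).

### 4.2 More than two networks

For several networks, Entezari et al. minimize either the mean pairwise barrier or the error of the weight average. Both problems are hard for three shallow networks, even with a smooth convex loss.

**Theorem 4.2.** *There is $c>0$ with the following property. Given a finite data set and three one-hidden-layer networks with $R=1$, each of squared hinge loss at most $3/h$, it is NP-hard to distinguish two cases:*

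1. *Some permutations make all pairwise barriers, and the loss of the weight average, at most $3/h$.*
2. *For all permutations, the mean pairwise barrier and the loss of the weight average are both at least $c$.*

Passing to two networks, which Entezari et al. did to shrink the search space, thus changes the complexity of the problem unless P = NP. The proof is in Appendix E.

### 4.3 Similarity of $\mathcal S$ and $\mathcal S'$ after search

Given a distribution over networks, a pair from $\mathcal S$ consists of two independent draws. A pair from $\mathcal S'$ consists of one draw and a uniformly permuted copy.

**Theorem 4.3.** *For every $d\ge2$ and even $h$, there are data in $\mathbb R^d$ and a permutation-invariant distribution over networks with two hidden layers of width $h$ and zero square loss such that:*

1. *For a pair from $\mathcal S'$, at least a fraction $2^{-h}$ of permutations have zero barrier.*
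2. *For a pair from $\mathcal S$, with probability $1-1/d$ every permutation has barrier at least $1/8$.*
3. *In both cases, any search that sees the networks only through $t$ evaluations of $B$ or $B_{1/2}$ receives the answer $1/4$ every time, with probability at least $1-2te^{-h/16}$.*

*The same holds for one hidden layer and classification error, with the barrier values doubled.*

Here the two sets agree exactly, before and after search, yet most independent pairs cannot be connected. Averaging unmatched units shrinks their activations until the next layer switches off. This is an extreme form of the variance collapse observed by Jordan et al. (2023). The proof is in Appendix F.

## 5 Discussions and Conclusion

For two shallow networks and a smooth convex loss, annealing takes $hK^{\Theta(1/\epsilon)}$ steps in the worst case. A run of that length at suitable temperatures brings the barrier in $\mathcal S'$ close to zero. If $\mathcal S$ and $\mathcal S'$ agree at a high value in this setting, the search has not finished. For a given pair, the certificate of Section 4.1 makes the comparison unnecessary.

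The results have three limitations. The running-time guarantees need $R$ to be small compared with the width, and do not cover standard initialization, where $R$ is of order $\sqrt h$. The constant in the exponent of Theorem 3.1 is far too large to predict practical running times. Finally, the hard examples are constructed rather than trained. They limit what can be inferred from a search, and do not refute the conjecture for SGD.

# Appendix

## A Proof of Lemma 2.1

Each $\phi^\alpha_{ij}$ has norm at most $R$ and is $4R$-Lipschitz in $\alpha$. Also $|\mathcal L(f_\theta)-\mathcal L(f_{\theta'})|\le2GR$. So $B_\alpha$ is $3M$-Lipschitz in $\alpha$, and its maximum over $A$ is at least $B-\epsilon/2$. The value $\tilde B$ lies below this maximum by at most $\log|A|/\lambda=\epsilon/2$. This proves the first claim.

Let $p_\alpha$ be probability weights on $A$ proportional to $e^{\lambda B_\alpha(\pi)}$. For $E=B_{1/2}$, use the single weight $p_{1/2}=1$. Define
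$$g_{ij}=\frac1M\sum_\alpha p_\alpha\big\langle\nabla\mathcal L(f^\alpha_\pi),\ \phi^\alpha_{i,\pi(i)}-\phi^\alpha_{i,\pi(j)}\big\rangle .$$
Then $g_{ii}=0$ and $|g_{ij}|\le2GR/M=1$.

Put $\Delta^\alpha=f^\alpha_{\pi\tau}-f^\alpha_\pi$, so that $\|\Delta^\alpha\|\le2R|\tau|/h$. For $r\in[0,1]$, let $\psi(r)$ be the energy computed from the functions $f^\alpha_\pi+r\Delta^\alpha$. Then $\psi'(0)=-Mg(\tau)/h$, and $\psi'$ is Lipschitz.

Almost everywhere, $\psi''$ is a weighted mean of the second derivatives of the losses plus $\lambda$ times a weighted variance of their first derivatives. Hence
$$0\le\psi''\le(1+\lambda G^2)(2R|\tau|/h)^2 .$$
Integrating twice gives (2). ∎

## B Proof of Theorem 3.1 and Corollary 3.2

We must show that SA leaves $\Omega=\{\pi:E(\pi)>b+\epsilon\}$, which we may assume is nonempty. Put $H=\frac hM(E-\min E)$. Since $k\le21M/\epsilon$, (1) and (2) give
$$-g(\tau)\le H(\pi\tau)-H(\pi)\le-g(\tau)+|\tau|^2/k^2. \tag{3}$$
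In particular $0\le H\le h$.

At temperature $T$, the transition matrix $P$ is reversible for the weights $\mu=e^{-\beta H}$, where $\beta=M/(hT)$. The temperature window in the theorem is $\beta\in[\beta_0,2\beta_0]$, with $\beta_0=8k\log K$.

A *word* is a sequence $c=(i_1,\dots,i_m)$ of distinct indices with $1\le m\le k$. It acts as the cycle $i_1\to i_2\to\dots\to i_m\to i_1$. In Steps 1 and 2, fix $\pi\in\Omega$, put $g=g^\pi$, and let $\bar g(c)$ be $g(c)$ clipped to $[0,1]$.

**Step 1: cutting a good permutation into words.** Suppose $E(\pi\tau)\le b$. By (3), $g(\tau)\ge\epsilon h/M\ge20h/k$.

Write out the cycles of $\tau$, including fixed points. Read each cycle in order, adding $g_{i,\tau(i)}$ to a running total for each index $i$. End the current word and reset the total when one of the following occurs, in this order of priority:

1. The total is at least $3$.
2. The word has length $k$.
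3. The cycle ends.

The totals of all words sum to $g(\tau)$. The total of a word $c$ differs from $g(c)$ only in the last term, and so by at most $2$. Let $n_1$ and $n_2$ count the words of types 1 and 2.

A word of type 1 has total below $4$ and $\bar g(c)=1$. A word of type 2 has total below $3$, and $n_2\le h/k$. A word of type 3 also has total below $3$. If it is a whole cycle, its total equals $g(c)$, which is then at most $3\bar g(c)$. Otherwise it directly follows a word of type 1 or 2. Therefore
$$g(\tau)\le7n_1+6n_2+3\sum_{\text{type 3}}\bar g(c)\le7\sum_c\bar g(c)+\frac{6h}k .$$
It follows that
$$\sum_c\bar g(c)\ge 2h/k. \tag{4}$$

**Step 2: improving words are plentiful.** Let $\beta\ge\beta_0$. Give a word of length $m$ the weight
$$w_\pi(c)=(4h)^{-m}\,e^{\beta(\bar g(c)-m/k)},$$
and let $Z$ be the total weight of all words. By (4), the product of the weights of the words cut from $\tau$ is at least $(4h)^{-h}e^{\beta h/k}$.

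The sequence of words determines $\tau$ once we mark the words that end a cycle. There are at least $h!K^{-h}\ge(h/(eK))^h$ choices of $\tau$. Summing over all marked sequences gives
$$(1+2Z)^h\ \ge\ \sum_{n=1}^h(2Z)^n\ \ge\ \Big(\frac{e^{\beta/k}}{4eK}\Big)^h .$$
Hence $1+2Z\ge K^7/(4e)>11.7$, so $Z>5.35$.

Call $c$ *improving* if $g(c)>0$. The other words have total weight at most $\sum_{m\ge1}4^{-m}=1/3$. Thus
$$\sum_{c\text{ improving}}w_\pi(c)\ge5. \tag{5}$$
For an improving word, (3) gives $H(\pi)-H(\pi c)\ge\bar g(c)-m/k$. Together with $\bar g\le1$, this yields
$$\mu(\pi)\,w_\pi(c)\le(4h)^{-m}\min\{\mu(\pi c),\ e^\beta\mu(\pi)\}. \tag{6}$$

**Step 3: the escape rate.** Let $\varphi$ vanish outside $\Omega$. For $\pi'=\pi\,(i\ j)$, put
$$\delta(\pi;i,j)=\min\{\mu(\pi),\mu(\pi')\}\,(\varphi(\pi)-\varphi(\pi'))^2 .$$
The Dirichlet form is
$$\mathcal D=\langle\varphi,(I-P)\varphi\rangle_\mu=\frac1{2h^2}\sum_\pi\sum_{i\ne j}\delta(\pi;i,j).$$
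By (5),
$$5\|\varphi\|_\mu^2\le\sum_{\pi\in\Omega}\ \sum_{c\text{ improving}}\mu(\pi)w_\pi(c)\Big[2\varphi(\pi c)^2+2(\varphi(\pi)-\varphi(\pi c))^2\Big]. \tag{7}$$
For the first term, apply (6) and extend the sum to all $\pi$ and all words. Its contribution is at most $2\sum_m4^{-m}\|\varphi\|_\mu^2\le\|\varphi\|_\mu^2$.

For the second term we carry out $c$ by swaps. A cyclic sequence with positive sum has a rotation whose partial sums are all nonnegative: start after the minimum partial sum. This is the observation behind the gain criterion of Lin and Kernighan (1973). So we may rotate $c$ until
$$\sum_{r<s}g_{i_r,i_{r+1}}\ge0\qquad\text{for all }s\le m.$$
For fixed $\pi$, each word arises in this way from at most $m$ words.

Put $c_s=(i_1,\dots,i_s)$. Then $c_1$ is the identity, $c_m=c$, and $c_{s+1}=c_s\,(i_s\ i_{s+1})$. Since $g(c_s)\ge-1$, (3) gives $\mu(\pi)\le e^{2\beta}\mu(\pi c_s)$. By (6) and Cauchy–Schwarz,
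$$\mu(\pi)w_\pi(c)\,(\varphi(\pi)-\varphi(\pi c))^2\le(4h)^{-m}e^{3\beta}\,m\sum_{s<m}\delta(\pi c_s;i_s,i_{s+1}).$$

Again extend the sum to all $\pi$ and all words. For fixed $c$ and $s$, the map $\pi\mapsto\pi c_s$ is a bijection. At most $h^{m-2}$ words of length $m$ have given entries $i_s,i_{s+1}$. So the second term of (7) contributes at most
$$2e^{3\beta}\sum_m m^3(4h)^{-m}h^{m-2}\cdot2h^2\mathcal D\le8e^{3\beta}\mathcal D,$$
where we used $\sum_m m^34^{-m}<2$. Thus (7) implies
$$\mathcal D\ge\tfrac12e^{-3\beta}\|\varphi\|^2_\mu .$$

The restriction $P_\Omega$ of $P$ to $\Omega$ is self-adjoint for $\mu$ and has nonnegative entries. By Perron–Frobenius, its norm is its largest eigenvalue. Hence
$$\|P_\Omega\|\le1-\tfrac12e^{-6\beta_0}\qquad\text{for }\beta\in[\beta_0,2\beta_0]. \tag{8}$$
At every temperature, $\|P_\Omega\|\le1$.

**Step 4: cooling.** Let $\nu(\pi)$ be the probability that SA is at $\pi$ and has stayed in $\Omega$ throughout. Put
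$$N_\beta(\nu)=\|\nu/\mu\|_\mu=\Big(\sum_\pi\nu(\pi)^2e^{\beta H(\pi)}\Big)^{1/2}.$$
Initially $N_0(\nu)\le(h!)^{-1/2}$. By reversibility, one step replaces $\nu/\mu$ by $P_\Omega(\nu/\mu)$. Raising $\beta$ by $a$ multiplies $N_\beta$ by at most $e^{ah/2}$. Since $H\ge0$, the total mass of $\nu$ is at most $(h!)^{1/2}N_\beta(\nu)$.

By (8), after $t\ge hK^{56k}=he^{7\beta_0}$ steps in the window, this mass is at most
$$\exp\big(\beta_0h-\tfrac t2e^{-6\beta_0}\big)\le\exp\big(h(\beta_0-\tfrac12e^{\beta_0})\big)\le e^{-h}.$$
This proves the theorem. ∎

**Proof of Corollary 3.2.** If $K=h$, take $b=\min E$ and use $h!\le h^h$.

Otherwise put $\eta=\epsilon/M\le1$. By the standard volume bound, a unit ball in dimension $n$ splits into at most $(5/\eta)^n$ sets of diameter at most $\eta$. So the units of $\theta'$ split into at most $K$ classes, within which
$$|v'_i-v'_j|\le\eta V,\qquad \|(u'_i-u'_j)^\top x\|\le\eta U.$$
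Permuting within classes changes each $f^\alpha_\pi$ by at most $2\eta R$, and hence changes $E$ by at most $\epsilon$.

These permutations form a subgroup whose index is a multinomial coefficient, and so at most $K^h$. Theorem 3.1 applies with $b=\min E+\epsilon$. The last claim follows from $B-\epsilon\le\tilde B\le B$. ∎

## C Proof of Theorem 3.3

We construct a pair with many winning permutations on which every schedule is slow. For $s,s'\in\{\pm1\}$, we will use
$$\sigma(\alpha s+(1-\alpha)s')=\alpha\sigma(s)+(1-\alpha)\sigma(s')-\min\{\alpha,1-\alpha\}\,\mathbf 1[s\ne s']. \tag{9}$$

**The costs.** Put $\eta=240\epsilon\le1/5$. Split the indices into three equal groups, and write $\gamma(i)\in\mathbb Z_3$ for the group of $i$. Split each group into $K/3$ equal cells. Assign costs as follows.

| Pair $(i,j)$ | Condition | Cost $C_{ij}$ |
|---|---|---|
| exact | same cell | $0$ |
| forward | $\gamma(j)=\gamma(i)+1$ | $\eta$ |
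| backward | $\gamma(j)=\gamma(i)-1$ | $1$ |
| false | same group, different cells | $2$ |

Let $N_*$ indicate that $i$ and $j$ lie in different cells, and let $N_r=\mathbf 1[\gamma(i)+r\ne\gamma(j)]$. Checking the four cases gives
$$C=2N_*-\tfrac{3-\eta}2N_0+\tfrac{1-\eta}2N_1-\tfrac{1-\eta}2N_2 .$$
Each indicator says that some tag of $i$ differs from some tag of $j$. The absolute values of the coefficients sum to less than $5$.

**The networks.** Inputs are $x=(s,s')\in\mathbb R^h\times\mathbb R^h$. Unit $i$ of $\theta$ reads $s_i$, unit $j$ of $\theta'$ reads $s'_j$, and all output weights are $1$.

To draw a data point, choose a term of $C$ with probability one fifth of its absolute coefficient, and let $y$ be the sign of that coefficient. Give each tag an independent uniform sign, and let $s_i$ and $s'_j$ be the signs of the tags of $i$ and $j$. With the remaining probability, take $x=0$ and $y=1$.

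Then $\mathbb E\,y\mathbf 1[s_i\ne s'_j]=C_{ij}/10$. By (9),
$$B(\pi)=B_{1/2}(\pi)=\frac1{20h}\sum_iC_{i,\pi(i)}.$$
Permutations that preserve cells have zero barrier, and they form a fraction at least $K^{-h}$. This proves part 1.

**The drift.** Let $X$ count the pairs $(i,\pi(i))$ that are not exact. Then $B\le\epsilon$ forces $X\le h/12$. Call backward and false pairs *defects*, and let $D$ be their number. Let $\beta=1/(20hT)$ be the current inverse temperature in units of cost.

Suppose $X\le h/6$, so that each group contains at least $h/6$ exact pairs. Two kinds of swap increase $X$.

- Swapping exact pairs from different groups gives one forward and one backward pair. This costs $1+\eta$.
- Take a defect $(i,\pi(i))$ and an exact pair in group $\gamma(i)+1$. A backward defect yields two forward pairs. A false one yields a forward and a backward pair. Both swaps lower the cost and are accepted.

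The probability that $X$ increases is therefore
$$p_+\ge\tfrac16\big(2D/h+e^{-\beta(1+\eta)}\big).$$

To decrease $X$, a swap must create an exact pair. For a given first index, at most a fraction $2/K$ of second indices do so. Swaps preserve the sum of the two displacements $\gamma(\pi(i))-\gamma(i)$ modulo $3$. So a decreasing swap that uses no defect must turn two forward pairs into an exact and a backward pair, at cost $1-2\eta$. The probability that $X$ decreases is therefore
$$p_-\le\tfrac2K\big(2D/h+e^{-\beta(1-2\eta)}\big).$$

If $e^{3\beta\eta}\le K/72$, these bounds give $p_-\le p_+/6$. Otherwise $e^{3\beta\eta}\ge\sqrt K$, so $e^{-\beta(1-2\eta)}\le K^{-1/(10\eta)}$. At every temperature, then,
$$p_-\le p_+/6+\zeta,\qquad \zeta=\tfrac2K\,K^{-1/(10\eta)}.$$

**The hitting time.** Put $Y=2^{h/6-X}$. One step changes $X$ by at most $2$. If $X\le h/6$, the next value of $Y$ has conditional mean at most
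$$Y(1+3p_--p_+/2)\le(1+3\zeta)Y.$$
If $X>h/6$, the next value is at most $4$.

Let $F$ be the initial number of exact pairs. Then $\mathbb E\binom Fr\le(h/K)^r/r!$, so $\mathbb E\,2^F\le e^{h/K}$. Hence $\mathbb EY_0\le2^{-5h/6}e^{h/K}\le1$.

Stop the process when $X\le h/12$. The stopped process satisfies $\mathbb EY_t\le e^{3\zeta t}(1+4t)$. By Markov's inequality, it stops within $t$ steps with probability at most $5t\,e^{3\zeta t}\,2^{-h/12}$.

Take $t=\lfloor hK^{1/(2400\epsilon)}\rfloor$. Then $3\zeta t\le6h/K\le h/864$. Since $K\le h$ and $h\ge\epsilon^{-2}\ge1200^2$,
$$\log(5t)\le\log(5h)+\frac{\sqrt h\log h}{2400}\le \frac h{200}.$$
Finally, $\frac{\log2}{12}-\frac1{864}-\frac1{200}>\frac1{20}$, which proves part 2. ∎

## D Proof of Theorem 4.1

The range of $E$ is at most $M$ by (2). It thus suffices to lower $E$ by $\epsilon^2/(64\Lambda)$ whenever $\Gamma(\pi)>\epsilon$.

Let $\tau$ maximize the gain, so $g(\tau)>\epsilon h/M$. Put $s=\lceil\epsilon h/(8\Lambda)\rceil$. By (1), $s\le\epsilon h/(4\Lambda)\le h$.

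Write the cycles of $\tau$ in one row, and cut the row into at most $2h/s$ blocks of length at most $s$. On some block, the terms $g_{i,\tau(i)}$ sum to at least $\epsilon s/(2M)$. This block consists of whole cycles and at most two fragments.

Close each fragment into a cycle and fix all indices outside the block. This gives $\tau'$ with $|\tau'|\le s$ and $g(\tau')\ge\epsilon s/(2M)-4$. By (2) and (1),
$$E(\pi)-E(\pi\tau')\ge\frac{\epsilon s}{2h}-\frac{4M}h-\frac{\Lambda s^2}{h^2}\ge\frac{\epsilon^2}{32\Lambda}-\frac{4M}h\ge\frac{\epsilon^2}{64\Lambda}.$$
Replace $\pi$ by $\pi\tau'$ and repeat. ∎

## E Proof of Theorem 4.2

We reduce from three-dimensional matching. An instance has three sets of size $r$ and a family of triples, each with one element from each set. Each element lies in at most three triples. Petrank (1994) proved that, for some $\delta>0$, it is NP-hard to distinguish families containing $r$ disjoint triples from those containing at most $(1-\delta)r$ disjoint triples. We may assume $r$ is large.

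**The graph.** We use the triangle gadget of Garey and Johnson (1979). Start with one vertex per element. For each triple, add a central triangle with one vertex $w^*$ for each of its elements $w$. For each such $w$, add two adjacent vertices joined to both $w$ and $w^*$.

Colour elements by their set, give $w^*$ the colour of $w$, and give the added pair the other two colours. The graph is tripartite with maximum degree at most $6$. Its colour classes have a common size $h\le10r$.

A perfect matching yields a partition into triangles. In a chosen gadget, use the central triangle and join each pair to $w$. In the other gadgets, join each pair to $w^*$.

Conversely, suppose disjoint triangles leave $n$ vertices uncovered. If all nine new vertices of a gadget are covered, it is in one of the two states just described. At most $3n$ elements are uncovered or covered by other gadgets. So there are at least $r-n$ disjoint triples. In a negative instance, $n\ge\delta r$.

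**The networks.** Give each vertex eight slots: its incident edges, padded with private slots. Each slot carries a uniform sign, shared by both ends if the slot is an edge. Each vertex $w$ picks a slot uniformly, and $x_w$ is that slot's sign. Then $\mathbb Ex_w=0$. For distinct vertices, $\mathbb Ex_wx_{w'}$ is $1/64$ if they are adjacent and $0$ otherwise.

Each $x_w$ depends on eleven bits, and we only use joint laws of six coordinates. So the bits may be taken $66$-wise independent. Such a sample space has polynomial size and can be built in polynomial time (Alon et al., 1986). It is our data set.

Each colour class defines the network $\frac1h\sum_w\sigma(x_w)$. The loss is $\frac12\max\{z_0-z,0\}^2$ with $z_0=65/256$.

**The gap.** A choice of permutations partitions the vertices into $h$ triples, each with one vertex of each colour. Let $\rho$ be the fraction of the $3h$ aligned pairs that are not edges.

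In any convex combination of the three networks, each unit takes values in $[0,1]$ and is correlated with at most $18$ others. So the output has variance at most $19/(4h)$. Whenever its mean is at least $z_0$, its loss is at most $3/h$. This covers the three networks themselves, whose means are $1/2$.

By (9), the mean of an interpolated pair of units is smallest at $\alpha=1/2$, where it equals $\frac14+\frac14\mathbb Ex_wx_{w'}$. The means of the three midpoint networks therefore average to $z_0-\rho/256$. The weight average of all three networks has this same mean, because signs satisfy
$$|s_1+s_2+s_3|=\tfrac12(3+s_1s_2+s_2s_3+s_3s_1).$$

A positive instance allows $\rho=0$, which gives case 1. In a negative instance, at least $\delta r/3$ aligned triples are not triangles, so $\rho\ge\delta/90$. By Jensen's inequality, both the loss of the weight average and the mean midpoint loss are at least
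$$2c:=\tfrac12(\delta/23040)^2 .$$
The mean barrier is then at least $2c-3/h\ge c$, which gives case 2. ∎

## F Proof of Theorem 4.3

We construct solutions that use different input coordinates and whose randomly paired midpoints output zero.

With probability $1/2$, let $x$ be uniform on $\{\pm1\}^d$ and $y=1$. Otherwise let $x=0$ and $y=0$.

To draw a network, choose a coordinate $a$ uniformly. The first layer has $h/2$ weight vectors $e_a$ and $h/2$ weight vectors $-e_a$, in uniformly random order. Let $z(x)$ be its mean activation. Every second-layer unit computes $\sigma(8z(x)-3)$, and the output is their mean. Since $z=1/2$ on the cube and $z(0)=0$, the loss is zero.

Permutation and interpolation leave the upper layers unchanged. By convexity of $\sigma$, every interpolant has $z\le1/2$ on the cube, so its output lies in $[0,1]$. It is also correct at the origin. Thus every barrier is at most $1/4$.

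Let two networks use coordinates $a$ and $a'$, and let $p$ be the fraction of matched pairs with signs $(+,+)$. At the midpoint, for $x$ on the cube,
$$z(x)=\begin{cases}p,&x_a=x_{a'},\\ 1/2-p,&x_a\ne x_{a'}.\end{cases}$$

If $a=a'$, matching equal weights gives zero barrier. Such permutations form a fraction $\binom h{h/2}^{-1}\ge2^{-h}$. This proves part 1.

If $a\ne a'$, then $z\le1/4$ on at least half of the cube, whatever $p$ is. The output there is zero, so $B\ge1/8$. This proves part 2.

In either case, $|p-1/4|\le1/8$ makes the midpoint output zero everywhere, so $B=B_{1/2}=1/4$. For a fixed query, $hp$ is hypergeometric with $h/2$ draws and mean $h/4$, in both $\mathcal S$ and $\mathcal S'$. The inequality of Hoeffding (1963) for sampling without replacement gives
$$\Pr(|p-1/4|>1/8)\le2e^{-h/16}.$$
Fix the randomness of the search, and consider the $t$ queries it would make if every answer were $1/4$. These queries do not depend on the networks. A union bound over them proves part 3.

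For one hidden layer, use the classifier $\mathbf 1[z(x)>3/8]$. The same argument applies, with each mistake costing $1$ instead of $1/2$. ∎
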